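# Efficient Exact Identification of Deterministic Regular Expressions from Random Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regular expressions with unions and nested iterations are to be learned from positive examples obtained by random unfolding. It is proved that deterministic expressions of any fixed nesting depth can be learned in polynomial run-time without queries. For arbitrary distributions of the unfolding factors, the algorithm finds an expression whose examples have almost the same distribution as those of the target. If the factors are geometric and the probabilities of the choices are bounded away from zero, the expression found generates exactly the target language. The examples need not be long, and no lower bound on the distinguishability of states is assumed. The exponent of the run-time must grow linearly with the depth, unless juntas can be learned substantially faster than is known.

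## 1 Introduction

Gold [9] showed that positive examples do not suffice to identify all regular languages in the limit. One response is to assume that the examples are typical of the expression that produced them. This is natural in program synthesis, where the examples are computation traces, iterations are loops, and unions are branchings.

Brāzma [5] proved that one sufficiently long uniform example determines a union-free expression, in polynomial time, up to *rough equivalence*. This equivalence ignores counting: it identifies $(aa)^*$ with $a^*$. He also reported that random examples with small unfolding factors usually gave the exact expression, and remarked that such behavior is hard to prove. Exact identification was later obtained for restricted classes. Brāzma and Čerāns [6] allow at most one union directly under an iteration and need a long example. Kinber [11] treats union-free unambiguous expressions of loop depth 2 with membership queries. With such queries, deterministic automata can be learned from a representative sample [1].

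Without queries, less is known. Bex et al. [4] identify in the limit the deterministic expressions in which each letter occurs at most $k$ times, in time exponential in $k$. Probabilistic deterministic automata are learnable in time polynomial in the inverse of the *distinguishability* of their states [8, 13, 15]. Algorithms of this kind cannot avoid that parameter [3], and it can be exponentially small for expressions of depth 2. Without it, learning such automata is as hard as learning noisy parities [10]. Hardness results for general regular expressions are given in [2].

Here we show that, for deterministic expressions of bounded depth, no such parameter is needed. Counting, unions and short examples are all allowed. The price, compared with [5], is determinism, bounded depth, and polynomially many random examples in place of one long example.

The algorithm does not compare states. It looks for the places where subexpressions end, using one observation: if an example is cut too early, the remaining part is too long on average.

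## 2 Theoretical Approach

Fix an alphabet $\Sigma$ with $\sigma$ letters and an end marker $\#\notin\Sigma$. Constants in $O(\cdot)$ may depend on $\sigma$. The letters $\Phi,\Psi$ denote nonempty subsets of $\Sigma\cup\{\#\}$, and $\lambda$ is the empty word. The prefix of $Z$ of length $t$ is $Z[{<}t]$, and the next symbol is $Z[t]$.

An *expression* is a possibly empty concatenation of *items*. An item is a letter, a *union* $(F'\cup F'')$, or a *term* $(T)^*$, where the *branches* $F',F''$ and the *body* $T$ are expressions. The language of $E$ is $\mathcal L(E)$. Its *size* is the number of items at all levels, and its *depth* is the maximal nesting of unions and terms. The *blocks* of $E$ are $E$ itself and all its branches and bodies.

A *point* is a place in a block before, between or after its items. Words are printed by walking through the points. Crossing a letter prints it, and at the end of $E$ the walk prints $\#$ and stops. The other moves are *silent*:

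- from the point before a union to the start of either branch;
- from the end of a branch to the point after the union;
- from the point before a term to the start of its body or to the point after the term;
- from the end of a body to the point before the term.

Let $\Phi_j$ be the set of symbols that can be printed first from the point $j$. We call $E$ *deterministic* if, whenever a point has two moves, their targets have disjoint sets $\Phi_j$. This is the LL(1) condition, a slightly strengthened form of one-unambiguity [7]. For instance, $((aa)^*b\cup c(ab)^*cd)^*$ is deterministic and has depth 3.

We call $F$ *$\Phi$-deterministic* if the same condition holds when the end of $F$ may print any symbol of $\Phi$ in place of $\#$. The set belonging to the start of $F$ is then its *first set*. For each $c\in\Phi_j$ there is exactly one silent route from $j$ to a point printing $c$. So a walk is determined by what it prints, and in particular

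$$\text{if } U\in\mathcal L(F),\ t<|U| \text{ and } U[{<}t]\in\mathcal L(F),\text{ then } U[t]\notin\Phi. \tag{1}$$

Determinism also implies that no body generates $\lambda$.

In a *stochastic* expression, each union has a probability of choosing its first branch. Each term has a distribution of its *factor* $N\ge0$, the number of repetitions of its body. All choices in an unfolding are independent. A *random example* is a random unfolding followed by $\#$, and its distribution is $D_E$. We write $\Delta$ for total variation distance.

The expression is *$L$-bounded* if every block has expected length at most $L$, and so does every term conditioned on $N\ge1$ (when this event is possible). It is *$\mu$-regular* if all factors are geometric, $\Pr[N=k]=p^k(1-p)$, and all these parameters $p$ and all union probabilities lie in $[\mu,1-\mu]$. Below, $n,L\ge2$ and $1\le h\le n$ are integers, and $\mu$ is rational.

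**Theorem 1** *There is an algorithm which, given $n,h,L,\varepsilon,\delta$ and random examples of an $L$-bounded deterministic expression $E$ of size at most $n$ and depth at most $h$, outputs with probability at least $1-\delta$ a deterministic stochastic expression $H$ of size at most $n$ and depth at most $h$ such that $\Delta(D_E,D_H)\le\varepsilon$. Its run-time is $(nL)^{O(h)}(\varepsilon\delta)^{-O(1)}$.*

**Theorem 2** *There is an algorithm which, given $n,h,\mu,\delta$ and random examples of a $\mu$-regular deterministic expression $E$ of size at most $n$ and depth at most $h$, outputs with probability at least $1-\delta$ a deterministic expression $H$ of size at most $n$ and depth at most $h$ such that $\mathcal L(H)=\mathcal L(E)$. Its run-time is $n^{O(h)}\mu^{-O(h^2)}\delta^{-O(1)}$.*

For constant $\mu$ and depth $O(\log n)$, the latter run-time is $n^{O(\log n)}\delta^{-O(1)}$.

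## 3 The Algorithm

In this section we prove Theorem 1. The procedure **SPLIT** learns how to cut examples into pieces corresponding to subexpressions. The procedure **FIT** then builds an expression from the pieces.

A wrong cut would distort the statistics used for the next one, so errors could multiply along a concatenation. We therefore let a cutting rule answer "don't know", an idea used for hierarchical learning by Rivest and Sloan [14]. The rules that matter will never be wrong, and their refusals will only add up.

A *rule* is a function $s:\Sigma^*\to\{0,?,1\}$. On a word $Z$, the pair $(s,\Phi)$ *halts* at the least $t$ such that $s(Z[{<}t])\ne0$ and $Z[t]\in\Phi$, if there is one. It *succeeds* if the value there is 1, and *gives up* if it is ?.

The rule is *sound* for $F$ if, on every prefix $u$ of a word of $\mathcal L(F)$, its value is either ? or the truth value of "$u\in\mathcal L(F)$". From (1) we get the following.

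**Lemma 1** *Let $F$ be $\Phi$-deterministic, let $s$ be sound for $F$, let $U\in\mathcal L(F)$, and let $Y$ begin with a symbol of $\Phi$. On $UY$, the pair $(s,\Phi)$ either succeeds at time $|U|$ or gives up at a time at most $|U|$. The outcome depends only on $U$.*

The indicator functions of $\lambda$ and of single letters are sound rules that never give up. Further rules, to be used with a set $\Phi$, are built by three operations.

- **Product** of $(s,\Psi)$ and $r$. If $(s,\Psi)$ halts on $u$ at a time $t<|u|$, the value is ? if it gives up, and otherwise is the value of $r$ on the rest of $u$. If it does not halt, the value is $\min(s(u),r(\lambda))$ when $\Phi\subseteq\Psi$, and 0 otherwise. Here $0<{?}<1$.
- **Union** of $r',r''$ along $\Psi$. On nonempty $u$, the value is $r'(u)$ if $u[0]\in\Psi$, and $r''(u)$ otherwise. On $\lambda$, it is $r'(\lambda)$ if $\Phi\subseteq\Psi$, it is $r''(\lambda)$ if $\Phi\cap\Psi=\emptyset$, and it is 0 in the remaining case.
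- **Iteration** of $r$ along $\Psi$. The value on $\lambda$ is 1. On nonempty $u$, run $(r,\Psi\cup\Phi)$. If it does not halt before $|u|$, the value is $r(u)$. If it succeeds at a time $0<t<|u|$, remove $u[{<}t]$ and repeat. Otherwise the value is ?.

**Lemma 2** *Consider a $\Phi$-deterministic expression $FI$, $(F'\cup F'')$ or $(T)^*$, and let $\Psi$ be the first set of $I$, $F'$ or $T$, respectively. The corresponding operation turns sound rules for the parts into a sound rule for the whole. The new rule gives up on an unfolding only if one of the given rules gives up on the unfolding of its part.*

*Proof.* Let $u$ be a prefix of $U_1U_2$, where $U_1\in\mathcal L(F)$ and $U_2\in\mathcal L(I)$. Apply (1) to $F$ and $\Psi$. If $|u|>|U_1|$, then $u\in\mathcal L(FI)$ exactly when the part of $u$ after $U_1$ lies in $\mathcal L(I)$. If $|u|\le|U_1|$, then $u\in\mathcal L(FI)$ exactly when $u\in\mathcal L(F)$ and $\lambda\in\mathcal L(I)$, and the last condition implies $\Phi\subseteq\Psi$. With Lemma 1 this proves soundness. If the product gives up through the minimum, the next symbol lies in $\Phi\subseteq\Psi$. Then either $s$ gives up, or $s$ succeeds and $r$ gives up at once. The other ways of giving up are immediate.

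In a union, the first symbol printed lies in $\Psi$ exactly when the first branch is chosen. Moreover, $\lambda\in\mathcal L(F')$ implies $\Phi\subseteq\Psi$, and $\lambda\in\mathcal L(F'')$ implies $\Phi\cap\Psi=\emptyset$. Hence the rule is sound, and it halts only with a value of the rule for the chosen branch.

In an iteration, Lemma 1 shows that every removed prefix is one complete repetition. What remains is a prefix of the next repetition. By (1), $u\in\mathcal L(T^*)$ exactly when this remainder lies in $\mathcal L(T)$. A value ? on the remainder, followed by a symbol of $\Phi$, also makes $(r,\Psi\cup\Phi)$ give up. ∎

The *consensus* of a nonempty set of rules takes their common value where they all agree, and ? elsewhere. It is sound as soon as one of the rules is sound.

A *source* $S$ is a partial map sending an example to one of its suffixes. It *exhibits* $(F,\Phi)$ if, conditioned on being defined, its value is distributed as $UY$, where $U$ is a random unfolding of $F$, and $Y$ is independent of $U$ and begins with a symbol of $\Phi$. This requirement is void if $S$ is defined with probability 0. All probabilities below are unconditional, and an event counts as false when the source is undefined.

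The source $S[s,\Psi,\Psi']$ runs $(s,\Psi)$ on the value of $S$. It is defined if the run succeeds and the next symbol lies in $\Psi'$, and it returns the suffix beginning with that symbol.

Put $M=2(h+2)L$ and $g(Y)=\min(|Y|,M)$. Given $S$ and $\Phi$, let $A(r,r')$ be the event that $(r,\Phi)$ succeeds at some time $t$ while $(r',\Phi)$ has not halted at any time up to and including $t$. With $W$ denoting the suffix that begins at $t$, define

$$a(r,r')=\Pr[A(r,r')],\qquad b_v(r,r')=\mathbf E\big[\mathbf 1_{A(r,r')}\,(g(W)-v-\tfrac14)\big].$$

The procedure in Figure 1 builds tables $\mathcal T_0,\dots,\mathcal T_n$ of pairs $(s,\Phi)$. By $G_k$ we denote the event that some entry of $\mathcal T_0,\dots,\mathcal T_k$ gives up on the value of $S$. Each estimate uses fresh examples and has accuracy $\eta/8$.

```
procedure SPLIT(S, d, β) return list of rules;
    η := β/(7Q³);
    T_0 := {(indicator of λ, Φ) : all Φ};
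    for k = 1 to n do;
        R := ∅;  T_k := ∅;
        if d > 0 then
            for all (s,Ψ) in T_(k-1) and all Ψ' do
                add to R the rules of SPLIT(S[s,Ψ,Ψ'], d-1, η/L);
        for all Φ do;
            J := the letter rules, all unions of two rules of R,
                 and all iterations of rules of R;
            C := all products of an entry of T_(k-1) and a rule of J;
            delete from C every r for which the estimate of
                Pr[(r,Φ) gives up and not G_(k-1)] exceeds 2η;
            for v = 0, 1/16, 2/16, ..., M do;
                C_v := C;
                for all r, r' in C with estimated a(r,r') > 2η do
                    if estimated b_v(r,r') > 0 then delete r from C_v
                    else delete r' from C_v;
                if C_v ≠ ∅ then add (consensus of C_v, Φ) to T_k;
            end;
        end;
    end;
    return the rules of T_0, ..., T_n;
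end procedure;
```

Figure 1: Procedure **SPLIT**

Each table has at most $2^{\sigma+1}(16M+1)$ entries, however many candidates compete for them. We can therefore fix $Q=(nL)^{O(1)}$, with $Q\ge n$, bounding the numbers of entries, candidates and direct recursive calls in any one call.

Let $F=I_1\cdots I_\ell$ be $\Phi$-deterministic. Put $F_k=I_1\cdots I_k$, and let $\Phi_k$ be the set belonging to the point after $F_k$. A call *traces* $F$ if:

1. each $\mathcal T_k$, $0\le k\le\ell$, contains an entry $(s_k,\Phi_k)$ with $s_k$ sound for $F_k$;
2. each branch or body of $I_k$ is traced by a recursive call made in round $k$.

With these entries and calls fixed, an unfolding of $F$ is *clean* if no $(s_k,\Phi_k)$ gives up on it and all the unfoldings of branches and bodies in it are clean.

**Lemma 3** *Suppose all estimates are accurate. Let $F$ be $\Phi$-deterministic and $L$-bounded, of size at most $n$ and depth at most $d\le h$. Let $S$ exhibit $(F,\Phi)$ with $\mathbf E|UY|\le(h-d+2)L$. Then* **SPLIT**$(S,d,\beta)$ *traces $F$, and the probability that $S$ is defined and $U$ is not clean is at most $\beta$.*

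*Proof.* Suppose a consensus gives up at time $t$. No rule of $C_v$ has halted earlier. So either one of them gives up at $t$, or $A(r,r')$ occurs for two of them. A retained candidate of round $k$ gives up outside $G_{k-1}$ with probability at most $3\eta$, and two surviving rules have $a(r,r')\le3\eta$. Summing over the rounds gives

$$\Pr[G_n]\le3\eta(Q+Q^3)\le6Q^3\eta. \tag{2}$$

We use induction on $d$ and, for fixed $d$, on $k$. The entry $s_0$ is present. Suppose $s_{k-1}$ has been found. By Lemma 1, its success depends only on the unfolding of $F_{k-1}$, so conditioning on it does not affect the rest of the word.

If $I_k$ is a union and $\Psi'$ is the first set of a branch, then $S[s_{k-1},\Phi_{k-1},\Psi']$ exhibits that branch with the set $\Phi_k$. If $I_k=(T)^*$ and $\Psi'$ is the first set of $T$, this source selects the case $N\ge1$. It exhibits $(T,\Psi'\cup\Phi_k)$, because the first repetition is independent of everything after it. In both cases the expected length grows by at most $L$. Hence the recursive calls trace these blocks.

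Let $B_k$ be the event that $s_{k-1}$ succeeds and some unfolding of a branch or body of $I_k$ is not clean. For a union, $\Pr[B_k]\le2\eta/L\le\eta$. For a term, the repetitions are identically distributed and independent of $N$, so
$$\Pr[B_k]\le(\eta/L)\,\mathbf E[N\mid N\ge1]\le\eta .$$
The last inequality holds because repetitions are nonempty. By Lemma 2, some candidate $r_0$ for $\Phi_k$ is sound for $F_k$ and gives up outside $G_{k-1}$ only on $B_k$. It is therefore retained in $C$.

Write the value of $S$ as $U_kY_k$, where $U_k$ unfolds $F_k$. Take the grid value $v$ nearest to $v_0=\mathbf E\,g(Y_k)$, and let $r$ be any other candidate.

The event $A(r_0,r)$ depends only on $U_k$, since $Y_k$ always begins with a symbol of $\Phi_k$. On this event $W=Y_k$. By independence,
$$b_v(r_0,r)=(v_0-v-\tfrac14)\,a(r_0,r)\le-\tfrac3{16}\,a(r_0,r).$$

The event $A(r,r_0)$ also depends only on $U_k$. On it, $r$ halts before $|U_k|$, so $|W|\ge|Y_k|+1$. By Markov's inequality, $\mathbf E\min(|Y_k|+1,M)=v_0+\Pr[|Y_k|<M]\ge v_0+\frac12$. Therefore
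$$b_v(r,r_0)\ge\tfrac3{16}\,a(r,r_0).$$

A pair is examined only if its true value $a$ exceeds $\eta$. For pairs involving $r_0$, the sign of $b_v$ is then estimated correctly, so $r_0$ is never deleted from $C_v$. (If $S$ is defined with probability 0, nothing is deleted at all.) The consensus of $C_v$ is the required $s_k$.

Finally, if $U$ is not clean, then $G_n$ or some $B_k$ occurs. By (2), this has probability at most $6Q^3\eta+n\eta\le\beta$. ∎

We do not know which entries trace the target. **FIT** chooses among them by dynamic programming.

A *piece* is a word together with its next symbol. The *likelihood* of a stochastic expression on a multiset of pieces is the product of the probabilities of their words. The *type* of a $\Phi$-deterministic expression consists of its size and its first set.

**FIT** receives a call of **SPLIT**, a set $\Phi$ and a multiset $P$ of pieces. It considers only those entries $e$ of the call that succeed on every piece. Let $P_e$ consist of the prefixes cut off by $e$, with their next symbols. Each entry receives a list of expressions, and for entries of $\mathcal T_0$ the list consists of the empty expression.

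For $e=(s,\Psi)\in\mathcal T_k$, take each $e'\in\mathcal T_{k-1}$ that never halts later than $e$ on $P$. Let $P'$ consist of the pieces between the two halting times. Form the following items.

- Every letter.
- Unions. For each $\Psi'$, divide $P'$ according to whether the first symbol of a piece lies in $\Psi'$; for an empty word, this is its next symbol. Apply **FIT** with the set $\Psi$ to both parts, trying every recursive call of round $k$. Join the results in pairs, using the observed frequency as the probability.
- Terms. For each $\Psi'$, each recursive call of round $k$ and each rule $r$ it returns, try to cut all words of $P'$ into nonempty pieces by repeated successful runs of $(r,\Psi'\cup\Psi)$. If this works, apply **FIT** with that call and the set $\Psi'\cup\Psi$ to the pieces. Use the results as bodies, with the observed distribution of factors.

Parameters for which there are no observations get fixed default values.

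Append these items to the expressions listed for $e'$. Among the $\Psi$-deterministic results of size at most $n$, list for $e$ one expression of each type with the greatest likelihood on $P_e$. At the end, return from all the lists one $\Phi$-deterministic expression of each type with the greatest likelihood on $P$.

**Lemma 4** *Let the call trace $F$, and let $P$ consist of clean unfoldings of $F$ followed by symbols of $\Phi$. Then* **FIT** *returns an expression of the same type as $F$ whose likelihood on $P$ is at least that of $F$.*

*Proof.* Use induction on the depth and on $k$, with $e'=(s_{k-1},\Phi_{k-1})$ and $e=(s_k,\Phi_k)$. Since the unfoldings are clean, $P'$ consists of the true unfoldings of $I_k$. One of the attempts divides them into the true unfoldings of its branches or body.

By induction, these blocks have replacements of the same types and no smaller likelihoods. Observed frequencies maximize the likelihood of the choices made at $I_k$. Replacing parts by parts of the same type preserves determinism and the type of the whole.

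Since walks in $F_k$ are unique, its likelihood is the product of the likelihoods of $F_{k-1}$, of these choices, and of these blocks. Hence the list for $e$ contains an expression of the type of $F_k$ that is at least as likely. ∎

*Proof of Theorem 1.* Let $m$ be as specified below. Run **SPLIT** on the identity source with $d=h$ and $\beta=\delta/(4m)$. Draw $m$ new examples, and stop if their total length exceeds $K=4m(L+1)/\delta$. This has probability at most $\delta/4$. Otherwise apply **FIT** with $\Phi=\{\#\}$ and output its most likely expression $H$.

Make all estimates accurate with probability $1-\delta/4$. By Lemma 3, the $m$ examples are then all clean except with probability $\delta/4$. By Lemma 4, $H$ is then at least as likely as $E$.

It remains to apply the usual maximum likelihood argument. Every multiset in **FIT** has at most $K$ pieces, of total length at most $K$. An observed distribution of factors therefore has at most $\sqrt{2K}+1$ distinct values. Thus all possible outputs lie in a fixed set of $\exp(O(n\sqrt K\log K))$ stochastic expressions.

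Fix one of them, $H'$, with $\Delta(D_E,D_{H'})>\varepsilon$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $H'$ is at least as likely as $E$ is at most
$$\Big(\sum_Z\sqrt{D_E(Z)D_{H'}(Z)}\Big)^m\le(1-\varepsilon^2)^{m/2}.$$
Since $K$ is linear in $m$, some $m$ polynomial in $n,L,1/\varepsilon,1/\delta$ makes the union bound at most $\delta/4$.

As for the run-time, there are $Q^{O(h)}$ calls, rules and estimates, and always $\eta\ge\beta(QL)^{-O(h)}$. The estimated variables are bounded by $M+1$, so Hoeffding's inequality gives the required number of examples. Examples longer than a suitable $O(ML/\eta)$ may be counted as contributing zero, which changes the expectations by at most $\eta/16$. Rules are evaluated by tabulating all of them on all subwords of an example. Finally, **FIT** is invoked $Q^{O(h)}$ times, each time with polynomial work. ∎

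## 4 Exact Identification and the Role of Depth

Close distributions can have different supports. We show that, for $\mu$-regular deterministic expressions, any difference between the languages forces a noticeable difference between the distributions.

In such an expression, the random walk through the points is a Markov chain. A *state* is the initial point or a point after a letter. A *step* goes from a state along a silent route and prints one symbol. It *passes* the points of that route, including the state it starts from. The set $\Phi_j$ shrinks at each choice, so a route contains at most $\sigma$ choices. Every possible step therefore has probability at least $\nu=\mu^\sigma$.

For $c\in\Phi_j$, let $w(j,c)$ be the expected number of symbols printed from $j$, given that the first is $c$. Let $w(j)$ be the minimum over $c$, attained at $c_j$. From any point, each letter item is printed at most $\mu^{-h}$ times on average. Hence $w(j,c)\le B=n\mu^{-h}+2$.

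A point $j$ is *pending* at a state $x$ if every walk from $x$ to the end contains $j$. In compiler terminology, $j$ post-dominates $x$. In that case

$$w(x,c)=w(j,c)\ \text{ if the step printing }c\text{ passes }j,\qquad w(x,c)\ge w(j)+1\ \text{ otherwise.} \tag{3}$$

**Lemma 5** *In an expression of depth at most $h$, every nonempty sequence of consecutive steps printing letters can be cut into at most $h+1$ legs, each having points $j,q$ such that:*

1. *the last step of the leg passes $j$, and no other step of the leg passes $q$;*
2. *$j$ and $q$ are pending at every state reachable from the start of the leg by steps that do not pass $q$.*

*Proof.* Let $O_1\supset\dots\supset O_k$, $k\le h+1$, be the items containing the last printed letter, $O_k$ being the letter itself. For each $i$, mark the last move that enters $O_i$ from the point before it, if there is one. The marked indices form a final segment of $1,\dots,k$, and the marks occur in increasing order. Cut after each step containing a mark.

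Consider a leg, and let $i$ be the least index marked in its last step. Until that move, the leg stays within a single pass through the block containing $O_i$. So it starts before $O_i$ in that block, or possibly inside $O_i$ if this item is a term. Let $j$ be the point before $O_i$. Let $q$ be the point after $O_i$ if $O_i$ is a term, and let $q=j$ otherwise.

Within one pass, a walk that has passed $q$ cannot enter $O_i$ in a later step. This gives 1. A walk that has not passed $q$ is still before $O_i$ or inside its body, and from there it must visit both $j$ and $q$. This gives 2. ∎

**Lemma 6** *Let $E,E'$ be $\mu$-regular deterministic expressions of size at most $n$ and depth at most $h$. If $\mathcal L(E)\ne\mathcal L(E')$, then*
$$\Delta(D_E,D_{E'})\ge\theta:=\frac{\nu^{(h+1)(h+2)+1}}{256(n+1)^2B^2}.$$

*Proof.* Run both expressions on the same word. Call a pair of states $(x,x')$ *close* if $\Phi_x=\Phi_{x'}$ and $|w(x,c)-w(x',c)|\le\frac14$ for all $c\in\Phi_x$. Let $\rho$ be the probability that a random example of $E$ reaches a pair that is not close. Write $\Delta=\Delta(D_E,D_{E'})$.

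*Upper bound on $\rho$.* Let $p$ be the probability that the first such pair is $(x,x')$. If $\Phi_x\ne\Phi_{x'}$, some next symbol has probability at least $\nu$ in one expression and 0 in the other. This gives $p\le2\Delta/\nu$.

Otherwise the expectations differ by more than $\frac14$ for some $c$. Let $\tau$ be the distance between the two distributions of the remaining length $R$, given $c$. Since $R^2\le2\sum_{0\le i<R}(R-i)$, both second moments are at most $2B^2$. The Cauchy–Schwarz inequality gives $\frac1{16}\le2\tau\cdot4B^2$.

Conditioning on an event of probability at least $p\nu$ increases the distance to at most $2\Delta/(p\nu)$, so $p\nu\tau\le2\Delta$. In both cases $p\le256B^2\Delta/\nu$. Summing over the pairs,
$$\rho\le256(n+1)^2B^2\Delta/\nu .$$

*Lower bound on $\rho$.* Since the languages differ, some word leads to a pair that is not close. Let $\pi$ be a shortest one. If $\pi=\lambda$, then $\rho=1$. Otherwise cut the walk of $E'$ on $\pi$ into legs by Lemma 5. We claim that, from the pair at the start of a leg, with probability at least $\nu^{h+2}$ the random walk of $E$ leads either to a pair that is not close or to the pair at the end of the leg. The claim gives $\rho\ge\nu^{(h+1)(h+2)}$, and hence the lemma.

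Let $j,q$ be the points of $E'$ belonging to the leg. For $i\in\{j,q\}$, call a state $x$ of $E$ *$i$-low* if $c_i\in\Phi_x$ and $w(x,c_i)<w(i)+\frac12$. By (3):

> (4) If $(x,x')$ is close and $i$ is pending at $x'$, then $i$ is silently reachable from $x'$ exactly when $x$ is $i$-low.

Call a step of $E$ *forbidden* if it starts at a $q$-low state and prints a symbol of $\Phi_q$. While the pairs are close and $q$ is pending, $E'$ passes $q$ exactly at the forbidden steps.

Let the leg print $\pi_0c$, and let $\pi_0$ take $E$ from $x$ to $y$. This walk has no forbidden step. By (3) and closeness, each of its states $z$ satisfies $w(z)\ge w(q)-\frac14$. Cut it into at most $h+1$ legs by Lemma 5, now applied to $E$; there are none if $\pi_0=\lambda$.

Consider one of these smaller legs. Its last step starts at a state $\tilde z$, prints $\tilde c$, and passes a point $e$ that is pending at the start of this leg. Since $e$ is silently reachable from $\tilde z$, we have $w(e)\ge w(q)-\frac14$.

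From the start of the smaller leg, let $E$ run freely until the first state $z$ from which $e$ is silently reachable. This happens with probability 1. By (3), all earlier states have $w\ge w(q)+\frac34$, so they are not $q$-low. With probability at least $\nu$, the next symbol is $\tilde c$, and $E$ arrives at the end of the smaller leg.

This step is not forbidden. Indeed, if $z$ is $q$-low, then by (3) its step printing $c_q$ passes $e$. Hence $c_q\in\Phi_e$ and $w(\tilde z,c_q)=w(e,c_q)=w(z,c_q)$. So $\tilde z$ is $q$-low too, and therefore $\tilde c\notin\Phi_q$.

Consequently, with probability at least $\nu^{h+2}$, the walk of $E$ reaches $y$ without forbidden steps and then prints $c$. Suppose all pairs up to $y$ are close. Then $E'$ has not passed $q$, so $j$ is pending at its current state. The state $y$ is $j$-low, by (4) applied to the original word $\pi$. By (4) again, $j$ is silently reachable from the current state of $E'$. Since $c\in\Phi_j$, printing $c$ takes both expressions to the pair at the end of the leg. This proves the claim. ∎

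*Proof of Theorem 2.* The target is $L$-bounded for $L=\lceil n\mu^{-h}\rceil$. Let **FIT** use geometric factors and choose every parameter as the most likely value in $[\mu,1-\mu]$. Lemma 4 and the count of possible outputs remain valid, and $H$ is now $\mu$-regular. Run the algorithm with $\varepsilon=\theta/2$. By Lemma 6, $\mathcal L(H)=\mathcal L(E)$. ∎

Finally, consider the exponent. A *$k$-junta* is a Boolean function of $m$ variables that depends on only $k$ of them. Learning juntas from uniform random examples in time $f(k)m^{o(k)}$ is a long-standing open problem; the algorithms of [12, 16] take time $m^{\Theta(k)}$. The reduction below follows the encoding of parities by automata in [10].

**Theorem 3** *Suppose Theorem 1 holds with run-time $f(h)(nL)^{o(h)}$ for fixed $\varepsilon,\delta$, or Theorem 2 holds with run-time $f(h)n^{o(h)}$ for $\mu=\frac12$ and fixed $\delta$. Then $k$-juntas can be learned from uniform examples in time $f'(k)m^{o(k)}$, with error at most $2\varepsilon$ or exactly, respectively.*

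*Proof.* Let $\varphi$ depend on positions $i_1<\dots<i_k$, and put $i_0=0$. Let $A=(0\cup1)$, and make all unions fair. For $u\in\{0,1\}^k$, let $E_u$ be $A^{m-i_k}$ followed by the value of $\varphi$ when its relevant bits are $u$. For $|u|=r<k$, let
$$E_u=A^{i_{r+1}-i_r-1}(0E_{u0}\cup1E_{u1}).$$
Then $E_\lambda$ is deterministic, of depth at most $k+1$ and size $O(2^km)$, with $L=m+1$. Its random examples are the words $x\varphi(x)\#$ with $x$ uniform.

An equivalent expression determines $\varphi$ by membership tests. Given a distribution within $\varepsilon$, predict the more probable last bit. Each wrong prediction contributes at least $2^{-m-1}$ to the distance, so the error is at most $2\varepsilon$. ∎

## 5 Conclusions and Future Research

Random positive examples suffice for the efficient and exact identification of deterministic expressions of bounded depth, including their unions and counting properties. In terms of program synthesis, traces of structured programs with bounded nesting are learnable whenever the outcome of each test is visible in the next symbol. For arbitrary deterministic control graphs, learning the distribution of traces is as hard as learning noisy parities [10].

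The polynomials are large, the dependence on the alphabet size is exponential, and no experiments are claimed. Two questions remain open. The reduction of Theorem 3 uses unions, so deterministic union-free expressions may be learnable in polynomial time at every depth. It also produces expressions of size exponential in their depth, so the distributions of all $L$-bounded deterministic expressions may be learnable in quasi-polynomial time.

## References

[1] D. Angluin. *A note on the number of queries needed to identify regular languages.* Information and Control, 51:76–87, 1981.

[2] I. Attias, L. Reyzin, N. Srebro, G. Vardi. *On the hardness of learning regular expressions.* arXiv:2510.04834, 2025.

[3] B. Balle, J. Castro, R. Gavaldà. *Learning probabilistic automata: a study in state distinguishability.* Theoretical Computer Science, 473:46–60, 2013.

[4] G. J. Bex, W. Gelade, F. Neven, S. Vansummeren. *Learning deterministic regular expressions for the inference of schemas from XML data.* ACM Transactions on the Web, 4(4), 2010.

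[5] A. Brāzma. *Efficient identification of regular expressions from representative examples.* COLT 1993, 236–242.

[6] A. Brāzma, K. Čerāns. *Efficient learning of regular expressions from good examples.* Algorithmic Learning Theory, Springer, 1994.

[7] A. Brüggemann-Klein, D. Wood. *One-unambiguous regular languages.* Information and Computation, 142:182–206, 1998.

[8] A. Clark, F. Thollard. *PAC-learnability of probabilistic deterministic finite state automata.* Journal of Machine Learning Research, 5:473–497, 2004.

[9] E. M. Gold. *Language identification in the limit.* Information and Control, 10:447–474, 1967.

[10] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. *On the learnability of discrete distributions.* STOC 1994, 273–282.

[11] E. Kinber. *Learning regular expressions from representative examples and membership queries.* ICGI 2010, Lecture Notes in Computer Science, 6339.

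[12] E. Mossel, R. O'Donnell, R. Servedio. *Learning functions of k relevant variables.* Journal of Computer and System Sciences, 69:421–434, 2004.

[13] N. Palmer, P. W. Goldberg. *PAC-learnability of probabilistic deterministic finite state automata in terms of variation distance.* Theoretical Computer Science, 387:18–31, 2007.

[14] R. L. Rivest, R. Sloan. *Learning complicated concepts reliably and usefully.* AAAI 1988.

[15] D. Ron, Y. Singer, N. Tishby. *On the learnability and usage of acyclic probabilistic finite automata.* Journal of Computer and System Sciences, 56:133–152, 1998.

[16] G. Valiant. *Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem.* Journal of the ACM, 62(2), 2015.
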